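# On Error Bounds for Truncation with Structured Gramians

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we show that the matrix structures used to find block-diagonal solutions to Lyapunov inequalities also improve the error bound for balanced truncation. The classical bound is twice the sum of the discarded singular values. We replace it with a multiple of the largest discarded value, independently of the number of states. The multiple is $2$ for positive systems, $4$ for Metzler drift matrices, and $4k$ if the two Lyapunov derivatives have factor width at most $k$. None of these constants can be lowered (the last one for $k\ge2$). In particular, the constant is $8$ for Lyapunov derivatives that are $\mathcal H$ matrices, and it grows at most linearly with the treewidth of a network. The main proof is based on matrix monotone functions of finite order.

## I. Introduction

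Structured model reduction is one of the main uses of block-diagonal solutions to Lyapunov inequalities. Such solutions allow balancing a system without mixing the states of different subsystems. Sootla and Anderson [1] showed how to construct them for $\mathcal H$ drift matrices. Their diagonal solution $X$ has an extra property: $-(AX+XA^T)$ is itself an $\mathcal H_+$ matrix. In [1] this property serves to replace a semidefinite programme with a cheaper one. We ask whether it also says something about the *accuracy* of the reduced model.

The standard guarantee is due to Enns and Glover [2], [3]: the error is at most twice the sum of the distinct discarded singular values. The same bound was obtained for structured Gramians [4], [5], positive systems [6] and systems with $\mathcal H$ drift matrices [7]. Without further assumptions it is attained (cf. [8]). For time-varying systems, a sequence of singular values that is monotone in time can be replaced with its supremum [9], but the network version [10] still sums over the nodes and the edges. For positive systems, the error of a given truncation equals a static gain (cf. [11]), although this formula does not relate the error to the singular values.

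In this paper, we show that the property from [1], and more generally bounded factor width, removes the sum from the bound. This matters because structured singular values need not decay quickly. For a discretised heat equation, the classical bound overestimates the error by a factor proportional to the number of discarded states, while ours is within a factor of three.

Our argument uses several known ideas. The factorisation of the error goes back to [2]. Positive real odd functions were linked to Lyapunov inequalities in the theory of convex invertible cones [12], and Loewner matrices in a squared variable appear in [13]. Our observation is that, for factor width $k$, a function needs to behave like a positive real odd function only at $k$ points at a time. By a theorem of Dobsch and Donoghue (cf. [14]), such functions can be glued together.

The paper proceeds as follows. Section II collects the preliminaries, and Section III formulates the problem. We treat positive systems and $\mathcal H$ drift matrices in Section IV. In Section V, we prove the factor width bound and its sharpness. Section VI contains an example, and Section VII concludes.

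***Notation:*** We write $A\ge0$ and $A\gg0$ for entrywise nonnegativity and positivity, and $|A|$ for the entrywise modulus. The symbols $\succeq$, $\succ$ refer to the semidefinite order. The conjugate transpose is $A^*$, the entrywise product is $A\circ B$, and $e$ is the vector of ones. We denote the spectral norm by $\|\cdot\|_2$ and the $\mathbb H_\infty$ norm by $\|\cdot\|_\infty$.

## II. Preliminaries

Consider a real system $G(s)=C(sI-A)^{-1}B$ with $n$ states, which are partitioned into blocks of sizes $\alpha=\{n_1,\dots,n_p\}$. A matrix is *$\alpha$-diagonal* if it is block-diagonal with these block sizes. We call $P,Q\succ0$ *Gramians* of $(A,B,C)$ if
$$AP+PA^T+BB^T\prec0,\qquad A^TQ+QA+C^TC\prec0. \tag{1}$$
If $P$ and $Q$ are $\alpha$-diagonal, then an $\alpha$-diagonal change of coordinates *balances* the system, that is, it gives $P=Q=\Sigma=\operatorname{diag}\{\sigma_1,\dots,\sigma_n\}$. For diagonal Gramians we take a positive diagonal change of coordinates, and $\sigma_i=\sqrt{P_{ii}Q_{ii}}$.

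Let $S$ be any nonempty set of balanced states to be discarded. We label the retained states by $1$ and the discarded ones by $2$, and set
$$G_r(s)=C_1(sI-A_{11})^{-1}B_1,\qquad \sigma_S=\max_{i\in S}\sigma_i .$$
Taking principal submatrices in (1) shows that $G_r$ is balanced and $A_{11}$ is Hurwitz. If all states are discarded, then $G_r=0$. The singular perturbation approximation is $G_{sp}(s)=C(s\operatorname{diag}\{I,0\}-A)^{-1}B$.

**Proposition 1 ([2]–[5]).** *The error $\|G-G_r\|_\infty$ is at most twice the sum of the distinct values $\sigma_i$, $i\in S$.*

A matrix is *Metzler* if its off-diagonal entries are nonnegative. A system is *positive* if $A$ is Metzler and $B,C\ge0$. A Metzler matrix $A$ is Hurwitz if and only if $-Av\gg0$ for some $v\gg0$. In this case $-A^{-1}\ge0$, and the principal submatrices of $A$ and their Schur complements are Metzler and Hurwitz [15].

**Proposition 2 ([16]).** *Let a positive system have a Hurwitz $A$ and $\|G(0)\|_2<\gamma$. Then some diagonal $X\succ0$ satisfies $AX+XA^T+\gamma^{-1}(BB^T+XC^TCX)\prec0$.*

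The *comparison matrix* $\mathcal M(A)$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$. As in [1], an *$\mathcal H_+$ matrix* has a positive diagonal and a comparison matrix whose eigenvalues have nonnegative real parts.

**Definition 1.** An $\alpha$-partitioned matrix has *width at most $k$* if it is a sum of positive semidefinite matrices, each supported on a principal submatrix that consists of whole blocks and has order at most $k$. Gramians $P,Q$ have width at most $k$ if $-(AP+PA^T)$ and $-(A^TQ+QA)$ do.

Width is invariant under $\alpha$-diagonal changes of coordinates. For $\alpha=\{1,\dots,1\}$ it is the usual factor width.

**Proposition 3 ([17], [18]).** *A positive definite matrix has factor width at most two if and only if it is an $\mathcal H_+$ matrix. A positive semidefinite matrix whose sparsity pattern lies in a chordal graph is a sum of positive semidefinite matrices supported on the cliques of this graph.*

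For a differentiable $f$, let $f[x,y]=(f(x)-f(y))/(x-y)$ and $f[x,x]=f'(x)$. We call $f$ *$k$-monotone* on an open interval if the Loewner matrix $(f[x_i,x_j])_{i,j=1}^k$ is positive semidefinite for all $x_1,\dots,x_k$ in this interval. It is enough to check distinct points.

**Proposition 4 (Dobsch and Donoghue, see [14, Theorems 1.1 and 1.2]).** *A $C^{2k-1}$ function is $k$-monotone on an open interval if and only if, at every point $x$ of the interval,*
$$\left(\frac{f^{(i+j-1)}(x)}{(i+j-1)!}\right)_{i,j=1}^k\succeq0 .$$

## III. Motivation and Problem Formulation

### A. A Motivating Example

Take distinct $s_1,\dots,s_k>0$, and let $\Sigma_0=\operatorname{diag}\{s_1,\dots,s_k\}$. The Cauchy matrix $\Gamma=(1/(s_i+s_j))$ is positive definite and satisfies $\Gamma\Sigma_0+\Sigma_0\Gamma=ee^T$. Multiplying by $\Gamma^{-1}$ and taking the trace gives
$$e^T\Gamma^{-1}e=2(s_1+\dots+s_k). \tag{2}$$
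With $D_0=\operatorname{diag}\{1,-1,1,\dots\}$ and $\varepsilon>0$, consider the system $G_0$ given by
$$A_0=-D_0\Gamma D_0-\varepsilon I,\qquad B_0=C_0^T=D_0e. \tag{3}$$
It has Gramians $P=Q=\Sigma_0$, and $G_0(0)\to2\sum s_i$ as $\varepsilon\to0$. Let all $s_i$ be close to one and discard all states. Then the ratio $\|G-G_r\|_\infty/\sigma_S$ comes arbitrarily close to $2k$.

This well-known example shows that the ratio is unbounded in general. Our problem is to *find structural conditions under which the ratio is bounded independently of the dimension, and to determine the best constants.*

### B. The Error at a Fixed Frequency

Fix $\omega\in\mathbb R$, let $M=\jmath\omega I-A$, and define
$$N=M_{22}-M_{21}M_{11}^{-1}M_{12},\quad V=\begin{pmatrix}-M_{11}^{-1}M_{12}\\ I\end{pmatrix},\quad W=\begin{pmatrix}-M_{21}M_{11}^{-1}& I\end{pmatrix},$$
$$\tilde B=WB,\qquad \tilde C=CV,\qquad H=\tfrac12(N+N^*).$$
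The block inversion formula $M^{-1}=\operatorname{diag}\{M_{11}^{-1},0\}+VN^{-1}W$ gives
$$G(\jmath\omega)-G_r(\jmath\omega)=\tilde CN^{-1}\tilde B. \tag{4}$$
We have $MV=\binom{0}{N}$ and $WM=(0\;\;N)$. Hence every real diagonal $X=\operatorname{diag}\{X_1,X_2\}$ satisfies
$$\begin{aligned}NX_2+X_2N^*&=-W(AX+XA^T)W^*,\\ N^*X_2+X_2N&=-V^*(A^TX+XA)V.\end{aligned} \tag{5}$$
For a balanced system, the choice $X=\Sigma$ yields
$$\tilde B\tilde B^*\prec N\Sigma_2+\Sigma_2N^*,\qquad \tilde C^*\tilde C\prec N^*\Sigma_2+\Sigma_2N. \tag{6}$$

## IV. $\mathcal H$ Matrices and Diagonal Gramians

The main result of this section concerns Gramians that remain valid when the drift matrix is replaced with its comparison matrix.

**Theorem 1.** *Let $P,Q$ be diagonal Gramians of $(A,B,C)$.*

1. *If they are also Gramians of $(-\mathcal M(A),|B|,|C|)$, then $\|G-G_r\|_\infty\le2\sigma_S$.*
2. *If they are also Gramians of $(-\mathcal M(A),0,0)$, then $\|G-G_r\|_\infty\le4\sigma_S$.*

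*In particular, the first bound holds for all diagonal Gramians of a positive system. The second holds for all diagonal Gramians of a system with a Metzler $A$.*

*Proof.* Balancing preserves the premises, so let $P=Q=\Sigma$. Fix $\omega$ and set $\Pi=\tilde B\tilde B^*+\tilde C^*\tilde C$. It suffices to show that
$$\Pi\preceq2\gamma H \tag{7}$$
with $\gamma=2\sigma_S$ and $\gamma=4\sigma_S$, respectively. Indeed, for $x=N^{-1}\tilde Bu$ the inequality (7) gives
$$\|\tilde B^*x\|_2^2+\|\tilde Cx\|_2^2\le2\gamma\operatorname{Re}(x^*\tilde Bu)\le\|\tilde B^*x\|_2^2+\gamma^2\|u\|_2^2,$$
so the norm of (4) is at most $\gamma$.

Let a hat mark the corresponding objects for the comparison system in the premise, taken at frequency zero. Thus $\hat M=\mathcal M(A)$, the matrix $-\hat M$ is Metzler and Hurwitz, and $\hat\Pi\ge0$. Since $a_{ii}<0$, we have $\operatorname{Re}M_{ii}=\hat M_{ii}$, and $|M_{ij}|=-\hat M_{ij}$ for $i\ne j$.

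Expand $M_{11}^{-1}$ in the Neumann series about its diagonal part. This series is dominated entrywise by the convergent series for $\hat M_{11}^{-1}$, so $|M_{11}^{-1}|\le\hat M_{11}^{-1}$. It follows that
$$|V|\le\hat V,\qquad |W|\le\hat W,\qquad H_{ii}\ge\hat H_{ii},\qquad |H_{ij}|\le-\hat H_{ij}\quad(i\ne j). \tag{8}$$

For a positive diagonal $D=\operatorname{diag}\{d_i\}_{i\in S}$, let
$$E_D(y)=\sum_{i,j\in S}\hat H_{ij}\left(\sqrt{d_i/d_j}+\sqrt{d_j/d_i}\right)y_iy_j .$$
Suppose that
$$d_i\ge\sigma_i,\qquad |\log(d_i/d_j)|\le|\log(\sigma_i/\sigma_j)|\qquad\text{for all } i,j\in S. \tag{9}$$
The off-diagonal entries of $\hat H$ are nonpositive, hence $E_D(y)\ge E_{\Sigma_2}(y)$ for $y\ge0$. Adding the two inequalities (6) for the comparison system gives $\hat\Pi\preceq2(\Sigma_2\hat H+\hat H\Sigma_2)$. For a complex vector $x$ and $y=D^{1/2}|x|$, we use (8) and obtain
$$\begin{aligned}2x^*(DH+HD)x&\ge2E_D(y)\ge2E_{\Sigma_2}(y)\\&\ge y^T\Sigma_2^{-1/2}\hat\Pi\Sigma_2^{-1/2}y\ge|x|^T\hat\Pi|x|.\end{aligned} \tag{10}$$

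1) Take $D=\sigma_SI$. By (8) we have $|\Pi|\le\hat\Pi$, so (10) gives $\Pi\preceq4\sigma_SH$.

2) Take $D=2\sigma_SI-\Sigma_2$. The function $s(2\sigma_S-s)$ increases on $(0,\sigma_S]$. Hence $\sigma_i\le\sigma_j$ implies $1\le d_i/d_j\le\sigma_j/\sigma_i$, and (9) holds. By (10), $DH+HD\succeq0$. Together with (6), this gives
$$\Pi\preceq2(\Sigma_2H+H\Sigma_2)\preceq8\sigma_SH.\qquad\blacksquare$$

Both constants are optimal, since the system (3) is positive for $k=1$ and has a Metzler drift matrix for $k=2$.

Gramians as in point 1) exist whenever $-A$ is an $\mathcal H_+$ matrix with a nonsingular $\mathcal M(A)$. One can take large multiples of the solutions constructed in [1, Theorem 1] for $A$ and $A^T$.

For positive systems there is a converse: the smallest achievable $\sigma_S$ determines the error up to a factor of two.

**Proposition 5.** *For a positive system with a Hurwitz $A$ and any $S$,*
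$$\tfrac12\|G-G_r\|_\infty\le\inf\sigma_S\le\|G-G_r\|_\infty,$$
*where the infimum is over all diagonal Gramians.*

*Proof.* Diagonal balancing does not affect $G_r$, and the first inequality is Theorem 1. For the second, we work in the original coordinates with $\omega=0$ and take $\gamma>\|G-G_r\|_\infty$.

By (4), Proposition 2 applies to the positive system $(-N,\tilde B,\tilde C)$. It provides diagonal Gramians $P_2=\gamma X$ and $Q_2=\gamma X^{-1}$ of this system. It remains to extend them to Gramians of $G$, since then $\sigma_S=\gamma$.

The matrix $Y=NP_2+P_2N^T-\tilde B\tilde B^T$ is positive definite with nonpositive off-diagonal entries. Choose $y_2\gg0$ with $Yy_2\gg0$. For $\varepsilon>0$, define the positive vectors
$$y_1=M_{11}^{-T}(\varepsilon e-M_{21}^Ty_2),\quad x_2=P_2y_2,\quad x_1=M_{11}^{-1}(\varepsilon e+B_1B^Ty-M_{12}x_2).$$
Let $P=\operatorname{diag}\{P_1,P_2\}$ be the diagonal matrix with $Py=x$, and let $R=MP+PM^T-BB^T$. The first block of $Ry$ is $\varepsilon(I+P_1)e\gg0$. The second block tends to $Yy_2\gg0$ as $\varepsilon\to0$. Since $-R$ is symmetric and Metzler, $R\succ0$ for small $\varepsilon$. The matrix $Q_2$ is extended by applying the same argument to the transposed system. $\blacksquare$

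## V. $\alpha$-Diagonal Gramians and Factor Width

We now drop all sign conditions. The difficulty is that the Schur complement $N$ need not inherit the width of the Gramians. We therefore work with the full drift matrix and pass to $N$ only in the last step.

### A. A New Solution to the Lyapunov Inequalities

For $s>0$, let $z=(s-1)/(s+1)$ and $z_+=\max(z,0)$, and define
$$g(s)=2k\,\frac{1+z_+^{2k}}{1-z_+^{2k}}-s. \tag{11}$$
This function is $C^{2k-1}$ on $(0,\infty)$, and $g(s)=2k-s$ for $s\le1$.

**Lemma 1.** *The functions $\varphi(x)=\sqrt x\,g(\sqrt x)$ and $\psi(x)=-g(\sqrt x)/\sqrt x$ are $k$-monotone on $(0,\infty)$.*

*Proof.* First take distinct $s_1,\dots,s_k\in(0,1)$. Then
$$\varphi[s_i^2,s_j^2]=\frac{2k}{s_i+s_j}-1,\qquad s_is_j\,\psi[s_i^2,s_j^2]=\frac{2k}{s_i+s_j}.$$
These matrices are $2k\Gamma-ee^T$ and $2k\Gamma$. Both are positive semidefinite, because $e^T\Gamma^{-1}e\le2k$ by (2).

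Now let $s>1$. Expanding in powers of $z$ shows that
$$2k\,\frac{1+z^{2k}}{1-z^{2k}}=\sum_{\zeta^{2k}=1}\frac{1+\zeta z}{1-\zeta z}.$$
The terms with $\zeta=1$ and $\zeta=-1$ equal $s$ and $1/s$. Pairing the remaining conjugate roots gives
$$g(s)=\frac1s+\sum_{l=1}^{k-1}\frac{2s}{s^2\sin^2\frac{\pi l}{2k}+\cos^2\frac{\pi l}{2k}} .$$
Thus on $(1,\infty)$ the function $g$ is a positive combination of functions $s/(s^2+c)$ with $c\ge0$. Each of them contributes $x/(x+c)$ to $\varphi$ and $-1/(x+c)$ to $\psi$. The corresponding Loewner matrices have entries
$$\frac{c}{(x_i+c)(x_j+c)}\qquad\text{and}\qquad\frac1{(x_i+c)(x_j+c)},$$
so they are positive semidefinite.

We have shown that $\varphi$ and $\psi$ are $k$-monotone on $(0,1)$ and on $(1,\infty)$. Their matrices of derivatives in Proposition 4 are therefore positive semidefinite for $x\ne1$. Both functions are $C^{2k-1}$, so this also holds at $x=1$. Applying Proposition 4 on $(0,\infty)$ completes the proof. $\blacksquare$

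**Lemma 2.** *Let $\Sigma\succ0$ be diagonal, and let*
$$R_c=-(A\Sigma+\Sigma A^T),\qquad R_o=-(A^T\Sigma+\Sigma A)$$
*have width at most $k$. Then $X=g(\Sigma)$ satisfies $AX+XA^T\preceq0$ and $A^TX+XA\preceq0$.*

*Proof.* Write $g_i=g(\sigma_i)$, and define symmetric matrices $Y$, $Z$ by
$$Y_{ij}=\varphi[\sigma_i^2,\sigma_j^2],\qquad Z_{ij}=\sigma_i\sigma_j\,\psi[\sigma_i^2,\sigma_j^2].$$
For $\sigma_i\ne\sigma_j$ we have
$$Y_{ij}=\frac{\sigma_ig_i-\sigma_jg_j}{\sigma_i^2-\sigma_j^2},\qquad Z_{ij}=\frac{\sigma_ig_j-\sigma_jg_i}{\sigma_i^2-\sigma_j^2}.$$
Hence $\sigma_iY_{ij}+\sigma_jZ_{ij}=g_i$ and $\sigma_jY_{ij}+\sigma_iZ_{ij}=g_j$. By continuity these identities also hold when $\sigma_i=\sigma_j$. Comparing the entries, we obtain
$$\begin{aligned}-(AX+XA^T)&=Y\circ R_c+Z\circ R_o,\\ -(A^TX+XA)&=Y\circ R_o+Z\circ R_c .\end{aligned}$$
By Lemma 1, all principal submatrices of $Y$ and $Z$ of order at most $k$ are positive semidefinite. Decompose $R_c$ and $R_o$ as in Definition 1 and apply the Schur product theorem to each summand. This shows that all four products are positive semidefinite. $\blacksquare$

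### B. The Error Bound

**Theorem 2.** *Let $P,Q$ be $\alpha$-diagonal Gramians of width at most $k$. Then, for every $S$,*
$$\|G-G_r\|_\infty\le4k\,\sigma_S,\qquad \|G-G_{sp}\|_\infty\le4k\,\sigma_S .$$

*Proof.* Balance the system and apply Lemma 2 to $\Sigma/\sigma_S$. The matrix $X=\sigma_S\,g(\Sigma/\sigma_S)$ satisfies both inequalities of the lemma, and its discarded block is $X_2=2k\sigma_SI-\Sigma_2$. Substituting it into (5) and using (6), we get
$$\begin{aligned}\tilde B\tilde B^*&\prec N\Sigma_2+\Sigma_2N^*\preceq4k\sigma_SH,\\ \tilde C^*\tilde C&\prec N^*\Sigma_2+\Sigma_2N\preceq4k\sigma_SH.\end{aligned}$$
Therefore $H\succ0$, and the norms of $H^{-1/2}\tilde B$ and $\tilde CH^{-1/2}$ are at most $\sqrt{4k\sigma_S}$.

Write $H^{-1/2}NH^{-1/2}=I+K$ with a skew-Hermitian $K$. Then
$$H^{1/2}N^{-1}H^{1/2}=\tfrac12(I+U),$$
where $U=(I-K)(I+K)^{-1}$ is unitary. This matrix has norm at most one, and the first bound follows from (4).

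The formula (4) also holds with $G_{sp}$ in place of $G$ and $N'=N-\jmath\omega I$ in place of $N$. Hence $G-G_{sp}=\tilde C(N^{-1}-N'^{-1})\tilde B$ at $\jmath\omega$. The Hermitian part of $N'$ is again $H$, so $H^{1/2}(N^{-1}-N'^{-1})H^{1/2}$ is half the difference of two unitary matrices. This proves the second bound. $\blacksquare$

**Corollary 1.** *Let $P,Q$ be $\alpha$-diagonal Gramians.*

1. *If $P,Q$ are diagonal, and $-(AP+PA^T)$, $-(A^TQ+QA)$ are $\mathcal H_+$ matrices, then $\|G-G_r\|_\infty\le8\sigma_S$.*
2. *Let every block have at most $m$ states. Join two blocks by an edge if $A$ couples them in either direction. If this graph has treewidth $\tau$, then $\|G-G_r\|_\infty\le4m(\tau+1)\sigma_S$.*
3. *Let the width be at most $k$, and let $\sigma_{(1)}\ge\sigma_{(2)}\ge\cdots$ be the discarded values, padded with zeros. Then $\|G-G_r\|_\infty\le6(\sigma_{(1)}+\dots+\sigma_{(k)})$.*

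*Proof.* 1) By Proposition 3, the width is at most two.

2) The graph is contained in a chordal graph whose cliques have at most $\tau+1$ vertices. Replacing each vertex with the clique of its states preserves chordality. The resulting graph contains the sparsity patterns of both Lyapunov derivatives. By Proposition 3, the width is at most $m(\tau+1)$.

3) First discard all states in $S$ except those with the $k$ largest values. By Theorem 2, the error of this step is at most $4k\sigma_{(k+1)}\le4\sum_{i\le k}\sigma_{(i)}$. Then discard the remaining states of $S$ and apply Proposition 1. $\blacksquare$

Point 2) requires neither signs nor dominance, and it holds for *all* $\alpha$-diagonal Gramians. For a tree of subsystems, the error is at most $8m\sigma_S$ however large the tree is. Point 3) says that only the first $k$ terms of the classical sum matter.

### C. Optimality of the Constant

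We use two standard facts. Let $\Lambda$ be symmetric or skew-symmetric, and let the columns of $T$ form a basis of its kernel.

- **(F1)** If $\Lambda\succeq0$, $R=R^T$ and $T^TRT\succ0$, then $R+t\Lambda\succ0$ for all large $t$.
- **(F2)** If $T^TRT$ is invertible, then $R+t\Lambda$ is invertible for all large $t$, and $(R+t\Lambda)^{-1}\to T(T^TRT)^{-1}T^T$ as $t\to\infty$.

Both follow by taking Schur complements in the orthogonal decomposition into the kernel and the range of $\Lambda$.

**Theorem 3.** *For every $k\ge2$ and $c<4k$, there exist a system with $8k$ states, diagonal Gramians of width at most $k$, and a set $S$ such that $\|G-G_r\|_\infty>c\,\sigma_S$.*

*Proof.* We first build a reduced model with static gain close to $2k$. We then add states that reverse the sign of this gain.

*Step 1: a building block.* Take distinct $s_1,\dots,s_k\in(0,1)$ with $4\sum s_i>c$, and let $\Sigma_0$, $\Gamma$ be as in Section III. Define $F_{ii}=1/(4s_i)$ and $F_{ij}=s_j/(s_j^2-s_i^2)$ for $i\ne j$. Then
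$$F+F^T=\Gamma,\qquad F\Sigma_0+\Sigma_0F^T=ee^T-\tfrac12I,\qquad F^T\Sigma_0+\Sigma_0F=\tfrac12I .$$
Using blocks of order $k$, let
$$L=\begin{pmatrix}I&-I\\-I&I\end{pmatrix},\quad J=\begin{pmatrix}0&I\\-I&0\end{pmatrix},\quad E=\begin{pmatrix}-I&0\\0&I\end{pmatrix},\quad b=\begin{pmatrix}e\\0\end{pmatrix}.$$
For positive $\varepsilon,t,\delta$, set
$$\Theta=\operatorname{diag}\{F+\varepsilon I,0\}+tL+\frac1{4\delta}J,\qquad \Sigma_\delta=\operatorname{diag}\{\Sigma_0,\Sigma_0+\delta I\}.$$
As $\delta\to0$, the matrices
$$\Theta\Sigma_\delta+\Sigma_\delta\Theta^T-bb^T,\qquad \Theta^T\Sigma_\delta+\Sigma_\delta\Theta \tag{12}$$
converge, with the upper and the lower signs respectively, to
$$\begin{pmatrix}2\varepsilon\Sigma_0\mp\frac12I&\pm\frac14I\\ \pm\frac14I&0\end{pmatrix}+2t\begin{pmatrix}\Sigma_0&-\Sigma_0\\-\Sigma_0&\Sigma_0\end{pmatrix}.$$
The kernel of the second term consists of the vectors $(x,x)$. On these vectors, the quadratic form of the first term is $2\varepsilon x^T\Sigma_0x$. By (F1), both matrices (12) are positive definite if we fix $\varepsilon$, then take $t$ large, and then take $\delta$ small.

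*Step 2: the reduced model.* Let
$$M_\pm=\begin{pmatrix}\Theta&\pm\frac1{4\delta}E\\ \mp\frac1{4\delta}E&\Theta^T\end{pmatrix},\qquad B_1=\begin{pmatrix}b\\0\end{pmatrix},\qquad C_1=\begin{pmatrix}0&b^T\end{pmatrix},$$
and $\Sigma_1=\operatorname{diag}\{\Sigma_\delta,\Sigma_\delta\}$. Since $E$ commutes with $\Sigma_\delta$, the off-diagonal blocks cancel in both Lyapunov derivatives. Hence $P=Q=\Sigma_1$ are Gramians of $(-M_+,B_1,C_1)$. The sparsity pattern of each diagonal block of these derivatives lies in a $k$-clique with pendant edges. This graph is chordal, so the width is at most $k$ by Proposition 3.

The coefficient of $1/(4\delta)$ in $M_+$ is the skew-symmetric matrix $\left(\begin{smallmatrix}J&E\\-E&-J\end{smallmatrix}\right)$. Its kernel consists of the vectors $(x,y,y,x)$. Using (F2) twice, we get
$$C_1M_+^{-1}B_1\xrightarrow{\ \delta\to0\ }\begin{pmatrix}0&e^T\end{pmatrix}\big(\operatorname{diag}\{F+\varepsilon I,F^T+\varepsilon I\}+2tL\big)^{-1}\begin{pmatrix}e\\0\end{pmatrix}\xrightarrow{\ t\to\infty\ }e^T(\Gamma+2\varepsilon I)^{-1}e .$$
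By (2), we can choose $\varepsilon$, $t$ and $\delta$, in this order, so that the matrices (12) are positive definite, $\Sigma_1\prec I$, and
$$\beta:=C_1M_+^{-1}B_1>c/2 .$$
Conjugating by $\operatorname{diag}\{I,-I\}$ shows that $C_1M_-^{-1}B_1=-\beta$.

*Step 3: the full model.* The matrix $\Omega=M_--M_+$ is skew-symmetric and invertible, and it commutes with $\Sigma_1$. For $\eta>0$, let
$$A=-\begin{pmatrix}M_+&-I\\ I&\Omega^{-1}+\eta I\end{pmatrix},\qquad B=\begin{pmatrix}B_1\\0\end{pmatrix},\qquad C=\begin{pmatrix}C_1&0\end{pmatrix},$$
and $P=Q=\operatorname{diag}\{\Sigma_1,\Sigma_1\}$. Each Lyapunov derivative is the direct sum of the one from Step 2 and the diagonal matrix $-2\eta\Sigma_1$. Thus $P,Q$ are Gramians of width at most $k$.

Discard the last $4k$ states. Then $\sigma_S<1$ and $G_r(0)=\beta$, while
$$G(0)=C_1\big(M_++(\Omega^{-1}+\eta I)^{-1}\big)^{-1}B_1\xrightarrow{\ \eta\to0\ }-\beta .$$
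Since $2\beta>c$, the claim follows for small $\eta$. $\blacksquare$

### D. Two Conditions That Do Not Suffice

Our $\mathcal H$ matrix conditions involve the Gramians, and our graph condition involves treewidth. The obvious weaker conditions fail.

**Proposition 6.** *For diagonal Gramians, the ratio $\|G-G_r\|_\infty/\sigma_S$ is unbounded on each of the following classes:*

1. *systems where $-A$ is an $\mathcal H_+$ matrix with a nonsingular $\mathcal M(A)$;*
2. *systems where $A$ is symmetric and its graph has maximum degree at most three.*

*Proof.* We discard all states. It suffices to approximate the static gain of (3), for any $k\ge2$, within each class and with the same values $s_i$.

1) Let $\Phi=I+hA_0$. For small $h>0$, we have $\Sigma_0-\Phi\Sigma_0\Phi\succ hB_0B_0^T$, so the spectral radius of $\Phi$ is less than one. Let $\Delta$ be the lower shift matrix of order $\ell$, and set
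$$\Psi=\Delta\otimes\Phi,\qquad A=\Psi-I,\qquad B=C^T=\sqrt h\,I\otimes B_0,\qquad\Sigma=I\otimes\Sigma_0 .$$
The matrix $-A$ is triangular with a unit diagonal, so the system is in the class. Since $\Delta\Delta^T\preceq I$, we have
$$-(A\Sigma+\Sigma A^T)=A\Sigma A^T+\Sigma-\Psi\Sigma\Psi^T\succ BB^T .$$
The second inequality in (1) follows in the same way. Finally,
$$\|G(0)\|_2\ge\frac{e^TG(0)e}{\ell}=h\sum_{j=0}^{\ell-1}\Big(1-\frac j\ell\Big)C_0\Phi^jB_0\xrightarrow{\ \ell\to\infty\ }G_0(0).$$

2) Take $k$ disjoint paths with $k-1$ vertices each. Join every two paths by one edge, using each vertex once. Let the columns of $T$ be the indicator vectors of the paths, and let $\Lambda$ be the Laplacian of the disjoint union of the paths. Choose a symmetric $A_1$ with the pattern of the whole graph such that $T^TA_1T=A_0$, and choose $B=C^T$ with $T^TB=B_0$.

Let $\Sigma$ equal $s_i$ on the $i$-th path, so that $\Sigma T=T\Sigma_0$ and $\Sigma\Lambda=\Lambda\Sigma$. Set $A=A_1-t\Lambda$. By (F1), $P=Q=\Sigma$ are Gramians for large $t$. By (F2), $G(0)\to G_0(0)$. $\blacksquare$

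## VI. Numerical Example

Consider the discretised heat equation from [1] with $n=3q-1$ states. Up to a scalar factor, $A$ is tridiagonal with entries $1,-2,1$. The input acts at node $q$, and the output is measured at node $2q$.

Let the diagonals of $P$ and $Q$ be the vectors $-A^{-1}B$ and $-A^{-1}C^T$. The matrix $R=-(AP+PA+BB^T)$ is irreducible with nonpositive off-diagonal entries, and $Re=-PAe$ is nonnegative and nonzero. Hence $R\succ0$. The same argument applies to $Q$, so $P,Q$ are Gramians.

The formula $(-A^{-1})_{ij}=i(3q-j)/(3q)$ for $i\le j$ gives $\sigma_i=\sigma_{3q-i}=\sqrt2\,i/3$ for $i\le q$, and the remaining values are larger. We discard $l<q$ nodes at each end of the rod. The error has a nonnegative impulse response, so
$$\|G-G_r\|_\infty=G(0)-G_r(0)=\frac q3-\frac{(q-l)^2}{3q-2l}=\frac{l(4q-3l)}{3(3q-2l)} .$$
Theorem 1 gives the bound $2\sqrt2\,l/3$, which is less than $2\sqrt2$ times the error for all $q$ and $l$. Proposition 1 gives $\sqrt2\,l(l+1)/3$. The table compares them for $q=100$, where $\|G\|_\infty=100/3$.

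| $l$ | 5 | 10 | 20 | 30 |
|---|---|---|---|---|
| True error | 2.21 | 4.40 | 8.72 | 12.9 |
| Theorem 1 | 4.71 | 9.43 | 18.9 | 28.3 |
| Classical bound | 14.1 | 51.9 | 198 | 438 |

For $l\ge8$, the classical bound exceeds the norm of the system itself.

## VII. Discussion and Conclusion

We have shown that the worst ratio of the truncation error to the largest discarded singular value is set by the width of the Gramians and not by the number of states. The bounds need no change to the reduction algorithm.

They also give a second reason to use the conic restrictions discussed in [1]. Suppose that diagonal Gramians are computed by requiring the negatives of both left-hand sides in (1) to be $\mathcal H_+$ matrices. If each input and each output involves at most two states, then the width is at most two. The cheaper programme thus certifies the bound $8\sigma_S$, which by Proposition 6 arbitrary diagonal Gramians do not.

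Two questions remain open. First, the example in Theorem 3 discards states whose singular values also occur among the retained states. If $S$ must consist of the smallest values overall, then (3) and Theorem 2 only place the best constant between $2k$ and $4k$. The constants in Theorem 1 remain optimal under this restriction. Second, bounded treewidth gives a bounded ratio and bounded degree does not, but we do not know whether planarity does.
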